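# Contextual Gaussian Process Bandits without Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Gaussian process bandits with continuous decisions are usually proved by building a grid in each round, imposing confidence bounds on it, and rounding the optimal decision to a grid point. Zhang, He, Righter, Shen and Zheng analyze their algorithm NN-AGP-UCB in this way. In this work, we prove their regret theorem with no grid and no confidence band. A fixed decision is unlikely to beat the selected one by more than twice the exploration bonus. If the regret is large, however, every point in a shrunken copy of the decision set does so. Comparing the two volumes bounds the regret of a round. The proof is elementary and keeps the assumptions, the exploration parameter and all constants of the original theorem.

## 1 Introduction

In recommendation, pricing and treatment planning, an agent repeatedly observes a context and then chooses a decision whose reward is unknown. A Gaussian process (GP) prior on the reward leads to a natural rule: choose the decision with the largest upper confidence bound (UCB) [1, 2]. Zhang et al. [3] apply this rule to a *neural network-accompanied Gaussian process* (NN-AGP), in which a network handles the context and a multi-output GP handles the decision. Their main result [3, Theorem 1] bounds the cumulative regret with high probability, simultaneously for all horizons.

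The difficulty is that the optimal decision depends on the unknown reward, so a Gaussian tail bound cannot be applied there. The established remedy takes a union bound over a grid, adds a second confidence bound at the selected decisions, and rounds the optimum to the grid. We show that it is enough to integrate one pointwise tail bound over the decision set.

**Contribution.** We give a self-contained proof of [3, Theorem 1].

1. One short volume comparison (Lemma 1) replaces the grid construction and Lemmas 3–6 of [3]. It uses only the scalar Gaussian tail bound and Fubini's theorem.
2. The argument yields the stated exploration parameter on every compact convex decision set. There is no grid size to round to an integer, and there are no grid points that must be kept inside the set.

### 1.1 Related work

The closest earlier proof is that of Srinivas et al. [1, Theorem 2], extended to contexts by Krause and Ong [2] and adapted to NN-AGP in [3]. It is the simplest earlier proof known to us. Its grid remains in use in the exposition [4] and in the recent analyses [5, 6, 7, 8], some of which obtain sharper rates in non-contextual settings. Other approaches prove different statements. Chaining [9] changes the exploration bonus, self-normalized bounds [10] assume a reward of bounded reproducing kernel Hilbert space norm, and [11] puts a random grid into the algorithm itself.

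Shrinking a convex set toward an optimizer and measuring the volume of the copy is an idea of Blum and Kalai [12] for universal portfolios; see [13] for general convex sets. Controlling differences of rewards, rather than individual rewards, is familiar from best-arm identification [14]. We have not seen these ideas combined to analyze GP-UCB. The remaining steps are not new, and we reprove them for completeness. The smoothness event and the prior variance bound follow [1, 3], and the final summation follows [1, 15].

## 2 Main procedure

In round $t$, the agent sees a context $\theta_t\in\Theta$, chooses $x_t\in\mathcal X$, and observes $y_t=f(x_t;\theta_t)+\epsilon_t$. The noises are i.i.d. $\mathcal N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$, and are independent of $f$. The contexts are exogenous, that is, independent of $f$ and the noises. The regrets are

$$r_t=\max_{x\in\mathcal X}f(x;\theta_t)-f(x_t;\theta_t),\qquad \mathcal R_T=\sum_{t=1}^T r_t .$$

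The reward $f$ is a centered GP with a known kernel $\tilde K$, specified in Section 3.1. Let $\mathcal H_t$ consist of the data from the first $t-1$ rounds together with $\theta_t$. Each decision is determined by what has already been observed, so the likelihood of $f$ is the same as under a fixed design. Given $\mathcal H_t$, the reward is therefore again a GP, with mean and variance

$$
\begin{aligned}
\mu_{t-1}(x;\theta)&=\mathbf k^\top(K_{t-1}+\sigma_\epsilon^2I)^{-1}(y_1,\dots,y_{t-1})^\top,\\
\sigma_{t-1}^2(x;\theta)&=\tilde K\big((x,\theta),(x,\theta)\big)-\mathbf k^\top(K_{t-1}+\sigma_\epsilon^2I)^{-1}\mathbf k .
\end{aligned}\tag{1}
$$

Here $K_{t-1}$ is the kernel matrix of the pairs $(x_i,\theta_i)_{i<t}$, and $\mathbf k$ lists their kernel values with $(x,\theta)$. NN-AGP-UCB chooses

$$x_t\in\arg\max_{x\in\mathcal X}\left\{\mu_{t-1}(x;\theta_t)+\beta_t^{1/2}\sigma_{t-1}(x;\theta_t)\right\},\tag{2}$$

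with ties broken by any measurable rule.

## 3 Statistical properties

### 3.1 Specification of NN-AGP

The model of [3] is $f(x;\theta)=g(\theta)^\top\mathbf p(x)$, where $g:\Theta\to\mathbb R^m$ and $\mathbf p_l=\sum_{q=1}^Q a_{l,q}u_q+v_l$. The $u_q$ and $v_l$ are independent centered GPs whose kernels are bounded by one. Equivalently,

$$f(x;\theta)=\sum_{q=1}^Q c_q(\theta)u_q(x)+\sum_{l=1}^m g_l(\theta)v_l(x),\qquad c_q(\theta)=\sum_{l=1}^m a_{l,q}g_l(\theta).\tag{3}$$

Two constants of the model enter the regret bound:

$$\tilde M=\sup_{\theta\in\Theta}\max_{q,l}\big\{|c_q(\theta)|,|g_l(\theta)|\big\},\qquad C=\Big(1+\sum_{q,l}a_{l,q}^2\Big)\sup_{\theta\in\Theta}\|g(\theta)\|_2^2 .$$

### 3.2 Cumulative regret

**Theorem 1** ([3, Theorem 1]). *Fix $\delta\in(0,1)$ and assume the following.*

1. *The sets $\mathcal X\subseteq[0,r]^d$ and $\Theta\subseteq\mathbb R^{d'}$ are compact and convex. The reward follows (3) with $g$ continuous. The map $g$, the prior and $\sigma_\epsilon^2$ are known.*
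2. *There are positive constants $a_q,b_q,\tilde a_l,\tilde b_l$ such that, for all $L>0$ and all $j,q,l$,*
$$\mathbb P\Big\{\sup_{\mathcal X}|\partial_ju_q|>L\Big\}\le a_qe^{-(L/b_q)^2},\qquad \mathbb P\Big\{\sup_{\mathcal X}|\partial_jv_l|>L\Big\}\le \tilde a_le^{-(L/\tilde b_l)^2}.\tag{4}$$
3. *With $a=\sum_qa_q+\sum_l\tilde a_l$ and $b=\sum_qb_q+\sum_l\tilde b_l$, the rule (2) uses*
$$\beta_t=2\log\frac{2\pi^2t^2}{3\delta}+2d\log\Big(\tilde Mt^2dbr\sqrt{\log(4da/\delta)}\Big).$$

*Then, with $\gamma_T$ defined in (5),*

$$\mathbb P\left\{\mathcal R_T\le\sqrt{\frac{8CT\beta_T\gamma_T}{\log(1+C\sigma_\epsilon^{-2})}}+\frac{\pi^2}{6}\quad\text{for all }T\ge1\right\}\ge1-\delta .$$

As in [3], condition (4) presupposes differentiable sample paths, and rule (2) presupposes that each $\beta_t$ is a nonnegative real number. The proof is in Section 5, and it gives probability at least $1-\delta/2$.

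### 3.3 Maximum information gain

The maximum information gain $\gamma_T$ is the supremum, over fixed designs of length $T$, of the mutual information between the observations and the reward values. This mutual information is the entropy of $\mathcal N(0,K_T+\sigma_\epsilon^2I)$ minus that of $\mathcal N(0,\sigma_\epsilon^2I)$. Hence

$$\gamma_T=\sup_{(x_t,\theta_t)_{t\le T}\in(\mathcal X\times\Theta)^T}\ \frac12\log\det\big(I+\sigma_\epsilon^{-2}K_T\big).\tag{5}$$

## 4 Conclusion & impact

The regret bound for NN-AGP-UCB follows from comparing two estimates of one volume. The network enters only through $\tilde M$ and $C$, so the same argument proves the non-contextual bound [1, Theorem 2]. Our contribution is the proof: the rate is unchanged, and $g$ is taken as known, as in [3, Theorem 1].

# Supplementary Materials

## 5 Proof

### 5.1 Proof of Theorem 1

Put $\kappa=\sqrt{\log(4da/\delta)}$ and $D=\tilde Mb\kappa\,dr$. Let $E$ be the event that $|\partial_ju_q|\le b_q\kappa$ and $|\partial_jv_l|\le\tilde b_l\kappa$ on $\mathcal X$ for all $j,q,l$. By (4),

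$$\mathbb P(E^c)\le da\,e^{-\kappa^2}=\delta/4.$$

On $E$, (3) gives $|\partial_jf|\le\tilde Mb\kappa$. Since $\mathcal X$ is convex with $\ell_1$-diameter at most $dr$, the mean value theorem gives, on $E$,

$$|f(x+\lambda(z-x);\theta)-f(x;\theta)|\le\lambda D\qquad\text{for all }x,z\in\mathcal X,\ \theta\in\Theta,\ \lambda\in[0,1].\tag{6}$$

Write $s_t=\sigma_{t-1}(x_t;\theta_t)$ and $w_t=2\beta_t^{1/2}s_t$.

**Lemma 1.** *For each $t$, the event $B_t=E\cap\{r_t>w_t+t^{-2}\}$ satisfies $\mathbb P(B_t)\le(Dt^2)^de^{-\beta_t/2}$.*

*Proof.* We omit the argument $\theta_t$ and the subscript $t-1$. Let $\nu$ be the uniform probability measure on $\mathcal X$, taken in its affine hull. Consider the decisions that beat $x_t$ by more than $w_t$:

$$S=\{z\in\mathcal X: f(z)-f(x_t)>w_t\}.$$

*The set $S$ is small on average.* Fix $z\in\mathcal X$. Given $\mathcal H_t$, the point $x_t$ is fixed and $f(z)-f(x_t)$ is Gaussian. By (2) and the triangle inequality in $L^2$, respectively, its mean and standard deviation satisfy

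$$\text{mean}=\mu(z)-\mu(x_t)\le\beta_t^{1/2}\big(s_t-\sigma(z)\big),\qquad \text{sd}\le s_t+\sigma(z).$$

Thus $\text{mean}+\beta_t^{1/2}\,\text{sd}\le w_t$, and the Gaussian tail bound gives $\mathbb P(z\in S)\le e^{-\beta_t/2}$. The continuous process $f$ is jointly measurable, so Fubini's theorem gives $\mathbb E\,\nu(S)\le e^{-\beta_t/2}$.

*The set $S$ is large on $B_t$.* Put $\lambda=1/(Dt^2)$. On $B_t$, (6) gives $t^{-2}<r_t\le D$, so $\lambda<1$. Let $x^*$ maximize $f$ on $\mathcal X$. By (6), every point $z$ of the shrunken copy $x^*+\lambda(\mathcal X-x^*)\subseteq\mathcal X$ satisfies

$$f(z)-f(x_t)\ge r_t-\lambda D=r_t-t^{-2}>w_t .$$

So $S$ contains this copy, and $\nu(S)\ge\lambda^{\dim\mathcal X}\ge\lambda^d$.

Together, the two estimates give $\lambda^d\,\mathbb P(B_t)\le\mathbb E\,\nu(S)\le e^{-\beta_t/2}$. $\square$

*Proof of Theorem 1.* The definition of $\beta_t$ says exactly that $(Dt^2)^de^{-\beta_t/2}=3\delta/(2\pi^2t^2)$. These numbers sum to $\delta/4$. By Lemma 1 and $\mathbb P(E^c)\le\delta/4$, with probability at least $1-\delta/2$,

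$$r_t\le2\beta_t^{1/2}s_t+t^{-2}\qquad\text{for all }t\ge1.\tag{7}$$

It remains to sum over the rounds. By (1), (3) and the Cauchy–Schwarz inequality,

$$s_t^2\le\sum_q c_q(\theta_t)^2+\|g(\theta_t)\|_2^2\le C.$$

By (1), the Schur complement of $K_{t-1}+\sigma_\epsilon^2I$ in $K_t+\sigma_\epsilon^2I$ is $s_t^2+\sigma_\epsilon^2$. Using concavity of the logarithm, then this identity, and then (5), we obtain for every realized design

$$\frac{\log(1+C\sigma_\epsilon^{-2})}{C}\sum_{t=1}^Ts_t^2\le\sum_{t=1}^T\log(1+\sigma_\epsilon^{-2}s_t^2)=\log\det(I+\sigma_\epsilon^{-2}K_T)\le2\gamma_T .$$

Since $\beta_t$ is increasing, (7) and the Cauchy–Schwarz inequality give, for all $T\ge1$,

$$\mathcal R_T\le2\Big(T\beta_T\sum_{t=1}^Ts_t^2\Big)^{1/2}+\frac{\pi^2}{6}\le\sqrt{\frac{8CT\beta_T\gamma_T}{\log(1+C\sigma_\epsilon^{-2})}}+\frac{\pi^2}{6}.\qquad\square$$

We close by comparing this proof with those of [1, 2, 3]. All of them use a smoothness event and the same final summation. They differ in how they reach (7). The table uses the lemma numbers of [3].

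| Step in the grid proof | In this proof |
|---|---|
| Confidence bound at the selected decisions (Lemma 3) | Not needed |
| Construction and counting of a grid in each round | Not needed |
| Simultaneous confidence bounds on the grid (Lemma 4) | One tail bound, integrated over $\mathcal X$ |
| Transfer to the optimum by rounding (Lemma 5) | The inclusion $x^*+\lambda(\mathcal X-x^*)\subseteq S$ |
| Combination of the two confidence events (Lemma 6) | Not needed |

The grid in [3] has $Dt^2$ points per coordinate. This number need not be an integer and may be less than one. Moreover, a grid of the cube need not lie in $\mathcal X$. A complete grid proof has to address each of these points. In Lemma 1, $Dt^2$ is only a scaling ratio, and convexity keeps the shrunken copy inside $\mathcal X$.
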